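# Conditional Random Fields without Feature Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a conditional random field (CRF) is normally learned after choosing feature functions that describe how the covariates act. A wrong feature, or a missing covariate, can then pass for an edge. We show that for Poisson, exponential, gamma and negative binomial CRFs, the graph can be learned with *no feature functions at all*. The covariates may be unobserved, have any dimension, and act through arbitrary measurable functions. For fixed edge strength and an observable overlap condition, $O(\log p)$ samples and $O(np^2)$ time suffice. Among families with regular tails, this is possible exactly when normalizability forbids positive edge weights, and we find the minimax edge strength for each such family. For Poisson CRFs with edges of strength $\theta$, we obtain the exact exponent: the sample complexity is $\exp\{(2+o(1))\theta^{-1}\log^2(1/\theta)\}\log p$. We also show that the value of features is all-or-nothing. Features with mean squared error $\rho\theta$ reduce the sample complexity to order $\theta^{-2}\log p$ if $\rho<1/2$, and leave the exponent unchanged if $\rho>1/2$.

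## 1 Introduction

A CRF separates two sources of dependence among $p$ responses: direct interactions, which form a graph, and the shared influence of covariates. Extending Besag's auto-models [2], Yang, Ravikumar, Allen and Liu [1] constructed a CRF from any univariate exponential family. Their first theorem determines how the responses enter the density, and leaves the functions of the covariates arbitrary. They then derive a parametric form for these functions and prove graph recovery when that form is correct.

In applications the form is uncertain, and many covariates are never recorded. How much must one know about the covariate functions in order to learn the graph? Interaction and heterogeneity have long been known to imitate each other [5]. With a continuous covariate and no restriction on the model, no valid test of conditional independence has power [4]. This suggests that accurate features are indispensable.

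We give three answers.

**(a) The graph can be identifiable without any features.** Poisson and exponential graphical models permit only negative edge weights, which is usually seen as their main defect [2, 3]. For families with regular tails, this sign restriction turns out to be equivalent to identifiability of the edges under arbitrary hidden covariates (Theorem 1).

**(b) It can be learned at an optimal rate.** We give a counting estimator that uses only pairwise marginals, and prove it minimax optimal for each of these families and for mixed models (Theorem 2). It needs no sparsity, incoherence, smoothness or low rank. Observing the covariates does not improve the rate.

**(c) Features help only below a sharp threshold.** For Poisson CRFs we find the exact exponent of the sample complexity. We also find the exact feature accuracy at which this complexity drops from exponential to quadratic in $1/\theta$ (Theorem 3).

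## 2 Exponential Family CRFs with Arbitrary Covariate Functions

Let $G=(V,E)$ be a graph on $p$ nodes, with cliques $\mathcal C$. We replace each response by its sufficient statistic, and let $\mu_s$ be the distribution of this statistic under a fixed member of the family at node $s$. The CRFs of [1, Theorem 1] are then

$$P(dy\mid X)\propto\exp\Big\{\sum_{c\in\mathcal C}\theta_c(X)\prod_{s\in c}y_s\Big\}\prod_{s\in V}\mu_s(dy_s).\tag{1}$$

The covariate $X$ has any distribution on any measurable space. The $\theta_c$ are any real measurable functions for which (1) is normalizable. Cliques may have any size.

Fix nodes $s\ne t$. For $h\in\mathbb R^2$ and $w\in\mathbb R$, define

$$Q_{h,w}(dy)=\frac{\exp(h_1y_1+h_2y_2+wy_1y_2)}{Z(h,w)}\,\mu_s(dy_1)\,\mu_t(dy_2)\tag{2}$$

whenever the normalizing constant $Z(h,w)$ is finite. Given $X$ and the other responses, $(Y_s,Y_t)$ has distribution $Q_{H_{st},W_{st}}$. Here $H_{st}$ is a random pair of *fields*, and

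$$W_{st}=\sum_{c\supseteq\{s,t\}}\theta_c(X)\prod_{u\in c\setminus\{s,t\}}Y_u$$

is the *weight*. It vanishes for non-edges, and equals $\theta_{st}(X)$ in a pairwise model. Thus the marginal distribution $P_{st}$ of $(Y_s,Y_t)$ is a mixture of distributions (2), with unrestricted fields.

### 2.1 Identifying the Edges

The node families come from a fixed finite list. Unless stated otherwise, they satisfy the following condition, which we verify for the standard examples in Section 4.

**Condition 1** (Regular tails). The distribution $\mu_s$ is supported on $[0,\infty)$. There are a constant $A\ge1$ and a function $I_s$, zero at $0$ and positive elsewhere, such that $I_s(y)/y$ is nondecreasing, $I_s(y)/y^2$ is nonincreasing, and

$$\int e^{I_s}d\mu_s\le A,\qquad \mu_s\big([0,\tfrac12]\big)\ge e^{-A},\qquad \mu_s\big([y,y+1)\big)\ge e^{-A(1+I_s(y))}\quad(y\ge0).$$

Such an $I_s$ is continuous and strictly increasing. Define

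$$k_s(L)=I_s^{-1}(L),\qquad \tau_{st}(L)=\frac{L}{k_s(L)\,k_t(L)},\qquad \mathcal R_L=[k_s(L),k_s(L)+1)\times[k_t(L),k_t(L)+1).$$

Up to constants, $k_s(L)$ is the typical maximum of $e^L$ draws from $\mu_s$. Call $\mu$ *sub-Gaussian* if $\int e^{cy^2}d\mu<\infty$ for some $c>0$.

**Theorem 1.**

**(a)** *(Identifiability) Suppose $\mu_s,\mu_t$ satisfy Condition 1 and are not both sub-Gaussian. Then in every CRF (1), $W_{st}\le0$ almost surely, and*

$$\operatorname{ess\,sup}W_{st}=\lim_{L\to\infty}\frac{\log P_{st}(\mathcal R_L)}{k_s(L)\,k_t(L)}.\tag{3}$$

**(b)** *(Non-identifiability) Let $\mu_s,\mu_t$ be any sub-Gaussian distributions on $\mathbb R$. For all small $\theta>0$, the positive weight $\theta$ is normalizable. Moreover, there are two CRFs on $\{s,t\}$ with the same distribution of $Y$, one with no edge and one with constant weight $-\theta$.*

**(Remark 1)** In the setting of (a), the constant edge weights of a pairwise CRF are determined by the pairwise marginals, whatever the node functions are. Part (b) shows that this fails for Gaussian and Ising CRFs.

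**(Remark 2)** For a Poisson CRF of any order, (3) becomes

$$\operatorname{ess\,sup}\theta_{st}(X)=\lim_{k\to\infty}k^{-2}\log P(Y_s=Y_t=k).$$

Indeed, evaluate $W_{st}\le0$ at large multiples of the indicator of $c\setminus\{s,t\}$. This gives $\theta_c(X)\le0$ for $|c|\ge2$. Hence $W_{st}\le\theta_{st}(X)$, with equality when all other counts vanish.

**(Remark 3)** Formula (3) is an instance of identification at infinity [6]. Part (b) uses the classical Hubbard–Stratonovich identity [7]. The main work below is to determine how many samples such identification requires.

## 3 Structure Learning without Features

Earlier guarantees restrict how the covariates act. With observed covariates, [1, 8] assume a sparse parametric form. With hidden covariates, Chandrasekaran et al. [9] treat Gaussian models with an incoherent low-rank effect. Taeb et al. [10] propose an estimator for exponential families with few latent variables. Tan et al. [11] use replicates that share the hidden value. Shah et al. [12] treat bounded responses, with errors controlled by the metric entropy of the possible fields. To our knowledge, no earlier result recovers the graph under unrestricted confounding from one observation per unit.

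The closest algorithmic idea is due to Bresler et al. [13], who learn strongly repelling Ising models from missing co-occurrences. The closest lower bounds concern an unknown noise level in Gaussian deconvolution [14, 15].

Let $\mathcal O=[1,2)^2$, and call $P_{st}(\mathcal O)$ the *overlap* of $s$ and $t$. For counts it is $P(Y_s=Y_t=1)$. We seek the edges with overlap at least a fixed $\gamma\in(0,1)$. Some such requirement is needed, since an edge at a response that is almost always zero cannot be seen. The overlap can be estimated from the data.

We have $n$ i.i.d. samples, with empirical pair distributions $\widehat P_{st}$. Put $L=\log(n/\log p)$ and $L'=L/(2C_1)$, where $C_1$ is the constant of Lemma 3 below. Our estimator is

$$\widehat E=\Big\{(s,t):\ \widehat P_{st}(\mathcal O)\ge\tfrac34\gamma\ \text{ and }\ \widehat P_{st}(\mathcal R_{L'})\le\tfrac12e^{-L/2}\Big\}.\tag{4}$$

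It takes $O(np^2)$ time and does not use $X$.

**Theorem 2.** *There is $\gamma_0>0$, depending only on the list of families, and there are $C,L_0$, depending also on $\gamma$, such that the following hold for $p\ge8$ and $L\ge L_0$.*

**(a)** *(Recovery) For every CRF (1), with probability at least $1-1/p$, we have $\widehat E\subseteq E$, and $\widehat E$ contains every edge that has overlap at least $\gamma$ and satisfies $W_{st}\le-C\tau_{st}(L)$ almost surely.*

**(b)** *(Optimality) Let $\gamma\le\gamma_0$. Take two families from the list, possibly equal, and assign $\lfloor p/2\rfloor$ nodes to each. For any estimator, even one that observes $X$, there is a CRF on which it fails to recover $E$ with probability greater than $1/4$. In this CRF, $X$ is uniform on $[0,1]$ and $E$ is a matching between the two groups. Every edge has overlap at least $\gamma$ and constant weight $-\tau_{st}(L)/72$.*

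The weakest recoverable edge therefore has order $\tau_{st}(\log(n/\log p))$.

**(Remark 4)** The estimator examines one pair at a time, so any number of responses may also be hidden. Part (a) then applies to the subgraph induced on the observed nodes.

**(Remark 5)** The proof of (a) uses only the two lower bounds on $\mu_s$ in Condition 1. The base measures may therefore be unknown, and may depend on $X$, provided these bounds hold with known $I_s$ and $A$.

### 3.1 The Value of Feature Functions

We now specialize to Poisson CRFs, with $\mu_s=\mathrm{Poisson}(1)$, and let the learner use approximate features. A *pilot* assigns to each pair a known function $\widehat H_{st}$ of $(X,Y_{V\setminus\{s,t\}})$, with values in $[-M,M]^2$ for a fixed $M$. It could be the estimator of [1], or any other predictor, fitted on separate data and clipped to this range.

Fix $\gamma\in(0,e^{-2})$ and $\rho\in(0,\infty]$. Consider all pairwise Poisson CRFs with arbitrary node functions, in which each edge has overlap at least $\gamma$ and a constant weight $\theta_{st}\le-\theta$. Each comes with a pilot satisfying

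$$\mathbb E\,(H_{st}-\widehat H_{st})_j^2\le\rho\,\theta\qquad\text{for all }s\neq t\text{ and }j=1,2.\tag{5}$$

Let $n^*(p,\theta,\rho)$ be the least $n$ for which some estimator recovers $E$ with probability at least $3/4$ in all these instances. The estimator sees the pilot and the samples of $(X,Y)$. The case $\rho=\infty$ gives it no information about the features.

**Theorem 3.** *The following hold as $\theta\downarrow0$, uniformly in $p\ge8$.*

**(a)** *(Inaccurate or no features) If $1/2<\rho\le\infty$, then*

$$n^*(p,\theta,\rho)=\exp\Big\{(2+o(1))\,\frac{\log^2(1/\theta)}{\theta}\Big\}\,\log p .$$

*The upper bound uses neither $X$ nor the pilot. It holds for Poisson CRFs (1) of any order whose edges have overlap at least $\gamma$ and $W_{st}\le-\theta$ almost surely.*

**(b)** *(Accurate features) If $0<\rho<1/2$, then*

$$n^*(p,\theta,\rho)\asymp\theta^{-2}\log p,$$

*with constants depending only on $\rho,\gamma,M$.*

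**(c)** *(No false edges) The estimators attaining these bounds satisfy $\widehat E\subseteq E$ with probability at least $1-2/p$ for every Poisson CRF and every pilot, whether or not (5) holds.*

Treating the pilot as a black box follows double machine learning [16] and structure-agnostic minimax theory [17, 18]. That work leads one to expect a bias of the order of the pilot's mean squared error. Theorem 3 locates the critical error exactly. It also shows that the barrier can be crossed with finitely many samples, and says how many.

The upper bound in (a) rests on the log-convexity of moment sequences, which is also used to detect nonclassical photon counts [19]. For the lower bound, we superpose many Gaussian confounders, each imitating an edge near one ray of the count plane. The remaining mismatch is then removed exactly, by a small change of the mixing distribution.

## 4 Examples

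For the Poisson distribution, Condition 1 holds with $I(y)=\frac12y\log(1+y)$, by Stirling's formula. For the exponential and geometric distributions, and the gamma and negative binomial distributions with fixed shape, it holds with $I(y)=cy$ for small $c$. For the density proportional to $e^{-y^\alpha}$ on $[0,\infty)$, with $1\le\alpha\le2$, it holds with $I(y)=y^\alpha/2$. Theorems 1 and 2 give the following, with $L=\log(n/\log p)$.

| Endpoints of the edge | Weakest recoverable weight |
|---|---|
| Both Poisson | $(\log L)^2/L$ |
| Both among exponential, gamma, geometric, negative binomial | $1/L$ |
| One Poisson, one from the previous row | $(\log L)/L$ |
| Both with base density $\propto e^{-y^\alpha}$, $1\le\alpha<2$ | $L^{1-2/\alpha}$ |
| Both Gaussian or Bernoulli | Weak edges are not identifiable |

The overlap requirement is mild. Consider a pairwise Poisson CRF in which, with probability at least $1/2$, all $|\theta_s(X)|$ and all $\sum_t|\theta_{st}(X)|$ are at most $b$. On that event each count has conditional mean at most $e^b$. By Markov's inequality, $H_{st}$ and $W_{st}$ are then bounded with probability at least $1/4$, so all overlaps exceed a constant $\gamma(b)>0$.

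The rates in the table are slow, and Theorem 2(b) shows that this is unavoidable. We do not determine the exact exponent outside the Poisson family, or the behavior at $\rho=1/2$.

# Appendix

## A Proof of Theorem 1

We abbreviate $k_s=k_s(L)$. Condition 1 has the following consequences.

- For $c\ge1$, we have $cI_s(y)\le I_s(cy)\le c^2I_s(y)$. Hence $k_s=O(L)$ as $L\to\infty$, and $\tau_{st}(cL)\ge\tau_{st}(L)/c$.
- If $\mu_s$ is not sub-Gaussian, then $I_s(y)/y^2\to0$. Since $\tau_{st}(L)^2=(I_s(k_s)/k_s^2)(I_t(k_t)/k_t^2)$, this gives $\tau_{st}(L)\to0$.

The first lemma says that no choice of fields can compensate for a negative weight.

**Lemma 1.** *Let $L\ge1$ and $k_s,k_t\ge10$. For all $h$ and all $w\le0$ with $Z(h,w)<\infty$,*

$$Q_{h,w}(\mathcal R_L)\le\exp\big\{18AL+w\,(k_sk_t-5\max(k_s,k_t))\big\}\le\exp\{18AL+wk_sk_t/2\}.$$

*Proof.* Let

$$S_0=[0,1)^2,\qquad S_1=[4k_s,4k_s+1)\times[0,1),\qquad S_2=[0,1)\times[4k_t,4k_t+1).$$

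Each has $\mu_s\otimes\mu_t$ measure at least $e^{-18AL}$, because $I_s(4k_s)$ and $I_t(4k_t)$ are at most $16L$. We claim that for some $j$, we have $h\cdot y\le h\cdot a$ for all $y\in\mathcal R_L$ and $a\in S_j$.

If $h_1,h_2\le0$, take $j=0$. Otherwise assume by symmetry that $h_1>0$ and $h_1k_s\ge h_2k_t$. For $a\in S_1$,

$$h\cdot(a-y)\ge h_1(3k_s-1)-\max(h_2,0)(k_t+1)\ge2h_1k_s-2\max(h_2,0)k_t\ge0.$$

This proves the claim.

For these $y$ and $a$, we also have $y_1y_2-a_1a_2\ge k_sk_t-5\max(k_s,k_t)$. So the density of $Q_{h,w}$ on $\mathcal R_L$ is at most $\exp\{w(k_sk_t-5\max(k_s,k_t))\}$ times its infimum on $S_j$. That infimum is at most $e^{18AL}$, since $Q_{h,w}(S_j)\le1$. ∎

**Lemma 2.** *Let $\omega$ be a nonzero measure on $\mathbb R^2$. Suppose $f(y)=e^{wy_1y_2}\int e^{h\cdot y}\omega(dh)$ is integrable under $\mu_s\otimes\mu_t$. Then $f$, normalized, is the density of $\int Q_{h,w}\,\pi(dh)$, where $\pi(dh)\propto Z(h,w)\,\omega(dh)$.*

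This follows from Tonelli's theorem.

*Part (a).* Here $L=o(k_sk_t)$. For fixed $h$ and $w>0$, integrating over $\mathcal R_L$ gives $Z(h,w)\ge\exp\{wk_sk_t-O(L)\}\to\infty$. Hence $W_{st}\le0$ almost surely.

Let $\bar w=\operatorname{ess\,sup}W_{st}$. Lemma 1 shows that the upper limit in (3) is at most $\bar w$. For $w<\bar w$, choose $B$ so that the event

$$\{W_{st}\ge w,\ \|H_{st}\|\le B,\ Z(H_{st},W_{st})\le B\}$$

has positive probability. Restricting to it gives $P_{st}(\mathcal R_L)\ge\exp\{w(k_s+1)(k_t+1)-O(L)\}$. So the lower limit is at least $w$.

*Part (b).* For small $\theta$, the function $\exp\{\theta(y_1^2+y_2^2)\}$ is integrable. Hence $Z(h,\theta)<\infty$ for all $h$. If $\xi\sim N(0,\theta/2)$, then

$$\mathbb Ee^{\xi(y_1-y_2)}=e^{\theta(y_1-y_2)^2/4}=e^{-\theta y_1y_2}\,\mathbb Ee^{\xi(y_1+y_2)}.$$

Apply Lemma 2 to the two sides, and take the field $h$ itself as the covariate. ∎

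## B Proof of Theorem 2

### B.1 Auxiliary Results

Let an event have probability $P$ and empirical frequency $\widehat P$. For any $v>0$, Bernstein's inequality gives

$$\Pr\big\{|\widehat P-P|>\tfrac1{10}\max(P,v)\big\}\le2e^{-nv/300}.\tag{6}$$

**Lemma 3.** *There is $C_1\ge1$ such that, for all large $L$, every non-edge with overlap at least $\gamma/2$ satisfies $P_{st}(\mathcal R_L)\ge e^{-C_1L}$.*

The lower bounds compare two mixtures,

$$P_0=\int Q_{h,0}\,\pi_0(dh),\qquad P_1=\int Q_{h,-\theta}\,\pi_1(dh).\tag{7}$$

**Lemma 4.** *Suppose that $\mathrm{TV}(P_0,P_1)\le\eta\le1/2$, $P_1(\mathcal O)>\gamma$, $p\ge8$ and $n\le(\log p)/(6\eta)$. Then every estimator fails with probability greater than $1/4$ on some CRF of the following form.*

- *The covariate $X$ is uniform on $[0,1]$.*
- *The edges lie in a fixed matching of size $\lfloor p/2\rfloor$. Each has weight $-\theta$ and overlap at least $\gamma$.*
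- *At each matched pair, any prescribed finite set of integrable functions of the fields has means as close as desired to its $\pi_1$-means (for an edge) or $\pi_0$-means (for a non-edge).*

**Lemma 5.** *There is $\gamma_0>0$ such that, for large $L$ and $0<\theta\le\tau_{st}(L)/8$, some mixtures (7) satisfy*

$$\mathrm{TV}(P_0,P_1)\le2e^{-L/8}+4Ae^{-3L/4},\qquad P_1(\mathcal O)\ge2\gamma_0 .$$

### B.2 Proof of Theorem 2

*Part (a).* Apply (6) with $v=e^{-L/2}$ to $\mathcal O$ and $\mathcal R_{L'}$, for every pair. For large $L_0$, we have $v\le\gamma/2$, and all the bounds hold with probability at least $1-1/p$. We work on this event.

A non-edge with overlap below $\gamma/2$ has $\widehat P_{st}(\mathcal O)\le0.55\gamma$. Any other non-edge has $P_{st}(\mathcal R_{L'})\ge v$ by Lemma 3, so $\widehat P_{st}(\mathcal R_{L'})\ge0.9v$. Neither is selected.

An edge as in the statement has $\widehat P_{st}(\mathcal O)\ge0.9\gamma$. Since $\tau_{st}(L)\ge\tau_{st}(L')/(2C_1)$, Lemma 1 gives

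$$P_{st}(\mathcal R_{L'})\le\exp\{(18A-C/(4C_1))L'\}\le e^{-L}$$

for large $C$. Then $\widehat P_{st}(\mathcal R_{L'})\le e^{-L}+v/10\le v/2$, and the edge is selected.

*Part (b).* We have $\tau_{st}(L)/72\le\tau_{st}(9L)/8$. Lemma 5 at level $9L$ gives total variation at most $e^{-L}/6$ for large $L$. Apply Lemma 4 with this $\eta$. ∎

### B.3 Proof of Lemma 3

For a non-edge, $Q_{H_{st},0}$ is a product of exponential tilts. With probability at least $\gamma/4$, it gives $\mathcal O$ mass at least $\gamma/4$. Both tilts then give $[1,2)$ mass at least $\gamma/4$. Consider one such tilt, with density $e^{hy}/Z(h)$ relative to $\mu_s$.

If $h\ge0$, the density is nondecreasing. It is therefore at least $\gamma/4$ on $[2,\infty)$.

If $h<0$, then $e^{h/2-A}\le Z(h)\le1$. So $\gamma/4\le e^{h/2+A}$, which bounds $h$ from below. The density on $[k_s,k_s+1)$ is then at least $e^{h(k_s+1)}=e^{-O(L)}$.

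In both cases, Condition 1 shows that the tilt gives $[k_s,k_s+1)$ mass at least $e^{-O(L)}$. Multiply the bounds for $s$ and $t$. ∎

### B.4 Proof of Lemma 4

We hide the fields in random step functions, a standard device [20, 17]. Make each of the $m=\lfloor p/2\rfloor$ matched pairs an edge independently with probability $1/2$. A leftover node has field zero. Split $[0,1]$ into $J$ equal cells. For each cell and each pair, draw the fields independently, from $\pi_1$ for an edge and from $\pi_0$ otherwise.

By the law of large numbers, this random CRF has the listed properties with probability tending to one as $J\to\infty$. The $n$ covariates fall in distinct cells with probability at least $1-n^2/J$. Up to this error in total variation, the estimator sees $n$ independent draws from $P_0$ or $P_1$ at each pair, and covariates that are independent of everything else.

Write $P_i=(1-\eta)R+\eta R_i$ for probability measures $R,R_0,R_1$, and reveal which draws came from $R$. All $n$ draws at a given pair come from $R$ with probability

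$$(1-\eta)^n\ge e^{-2\eta n}\ge p^{-1/3}\ge1/m.$$

So some pair has this property with probability at least $1-1/e$. Whether that pair is an edge is then a fair coin, given the data. The average error is thus at least $(1-1/e)/2-n^2/J$. Since $(1-1/e)/2>0.31$, a large $J$ proves the lemma. ∎

### B.5 Proof of Lemma 5

Put $u=\sqrt L\,y_1/k_s$, $v=\sqrt L\,y_2/k_t$ and $\sigma^2=\theta/(2\tau_{st}(L))\le1/16$. Then $\theta y_1y_2=2\sigma^2uv$. Let $\xi\sim N(0,1)$ and $\Phi(z)=\Pr\{|\xi+z|\le\sqrt L\}$. Define

$$f_0=\mathbb E\big[e^{\sigma\xi(u-v)};|\xi|\le\sqrt L\big]=e^{\sigma^2(u-v)^2/2}\,\Phi(\sigma(u-v)),$$

$$f_1=e^{-\theta y_1y_2}\,\mathbb E\big[e^{\sigma\xi(u+v)};|\xi|\le\sqrt L\big]=e^{\sigma^2(u-v)^2/2}\,\Phi(\sigma(u+v)).$$

Since $\Phi(z)$ decreases in $|z|$, we have $f_1\le f_0$. By the symmetry of $\xi$, we have $f_0\ge\Phi(0)\ge1/2$.

Let $z=\max(u,v)$ and $I=\max(I_s(y_1),I_t(y_2))$. Condition 1 gives $I\ge\min(z^2,\sqrt Lz)$ and $\int e^I\le2A$, where integrals are under $\mu_s\otimes\mu_t$. Also

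$$\log f_0\le\min(\sigma^2z^2/2,\ \sigma\sqrt Lz)\le I/4.$$

On $\{z>\sqrt L\}$ we have $I>L$. Therefore

$$\tfrac12\le\int f_0\le2A,\qquad\int_{z>\sqrt L}f_0\le2Ae^{-3L/4}.$$

By Lemma 2, the normalized $f_i$ are mixtures (7). On $\{z\le\sqrt L\}$ we have $\sigma(u+v)\le\sqrt L/2$, so $f_1\ge(1-2e^{-L/8})f_0$. Since $f_1\le f_0$,

$$\mathrm{TV}(P_0,P_1)\le\frac{\int(f_0-f_1)}{\int f_0}\le2e^{-L/8}+4Ae^{-3L/4}.$$

For large $L$, we have $f_1\ge1/4$ on $\mathcal O$. Hence $P_1(\mathcal O)\ge\mu_s([1,2))\,\mu_t([1,2))/(8A)$. ∎

## C Proof of Theorem 3

In this section $\ell=\log(1/\theta)$, $|y|=y_1+y_2$ and $y!=y_1!\,y_2!$. We drop a constant factor from $Z$, so that

$$Z(h,w)=\sum_y\frac{e^{h\cdot y+wy_1y_2}}{y!},\qquad \exp\big(\max_je^{h_j}\big)\le Z(h,w)\le\exp(e^{h_1}+e^{h_2})\quad(w\le0).\tag{8}$$

### C.1 Auxiliary Results

Let $g=\gamma/2$. For a given pair, put $q_j=(j!)^2P(Y_s=Y_t=j)$, and let $\widehat q_j$ be its empirical version. The *diagonal test* of order $k$ selects the pair if

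$$\widehat q_1\ge\tfrac34\gamma\qquad\text{and}\qquad\widehat q_{k+1}\le\tfrac g2\max(\widehat q_k,\,g^k).$$

**Lemma 6.** *Fix $\varepsilon\in(0,1]$. Let $\theta$ be small, $k=\lceil(1+\varepsilon)\ell/\theta\rceil$, and $n\ge1200\,((k+1)!)^2g^{-k-1}\log p$. In every Poisson CRF, with probability at least $1-1/p$, the diagonal test selects no non-edge, and selects every edge with overlap at least $\gamma$ and $W_{st}\le-\theta$ almost surely.*

**Lemma 7.** *Fix $\varepsilon\in(0,1/10)$. For small $\theta$, there are Poisson mixtures (7) with*

$$\mathrm{TV}(P_0,P_1)\le\exp\{-(2-17\varepsilon)\ell^2/\theta\}.$$

*As $\theta\to0$, they satisfy $P_1(\mathcal O)\to e^{-2}$ and, for $i=0,1$ and $j=1,2$,*

$$\theta^{-1}\int h_j^2\,d\pi_i\to\frac{1+\varepsilon^2}2,\qquad\theta\int e^{2h_j}d\pi_i\to0.$$

**Lemma 8.** *Fix $\varepsilon\in(0,1)$. There are $\theta_0>0$ and a bounded function $T(y;\hat h)$, for $\hat h\in[-M,M]^2$, with the following property. Let $\Psi(\Delta,w)$ be the mean of $T(\cdot\,;\hat h)$ under $Q_{\hat h+\Delta,w}$. For all $\hat h$, all $\Delta\in\mathbb R^2$ and all $w\in[-\theta_0,0]$,*

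$$\Psi(\Delta,0)\ge0,\qquad\Psi(\Delta,w)\le(1+\varepsilon)^2(\Delta_1+\Delta_2)^2+\varepsilon\|\Delta\|^2-(2-\varepsilon)|w|.$$

### C.2 Proof of Theorem 3

*Upper bound in (a).* The logarithm of the factor multiplying $\log p$ in Lemma 6 is

$$2k\log k+O(k)=(2+2\varepsilon+o(1))\,\ell^2/\theta.$$

Let $\varepsilon\to0$.

*Lower bound in (a).* Take $\varepsilon$ with $(1+\varepsilon^2)/2<\rho$. Apply Lemma 4 to the mixtures of Lemma 7, and use the zero pilot. We must check (5).

A coordinate of $H_{st}$ is either $\theta_s(X)$ or $\theta_s(X)-\theta Y_{s'}$, where $s'$ is matched to $s$. Given everything else, $Y_{s'}$ is Poisson with mean at most $e^{\theta_{s'}(X)}$. By Lemma 7 and the last property in Lemma 4,

$$\mathbb E\,\theta_s(X)^2\le\big(\tfrac{1+\varepsilon^2}2+o(1)\big)\theta,\qquad\theta^2\,\mathbb EY_{s'}^2=o(\theta).$$

So (5) holds for small $\theta$, and $n^*\ge\frac16\exp\{(2-17\varepsilon)\ell^2/\theta\}\log p$. Let $\varepsilon\to0$.

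*Upper bound in (b).* Choose $\varepsilon$ so that

$$c:=2-\varepsilon-4\rho(1+\varepsilon)^2-2\varepsilon\rho>0.$$

Let $\bar T_{st}$ be the sample mean of $T((Y_s,Y_t);\widehat H_{st})$. Condition on $X$ and the other responses, and apply Lemma 8. For a non-edge, $\mathbb E\bar T_{st}\ge0$ under any pilot. For an edge with weight in $[-\theta_0,-\theta]$, (5) gives $\mathbb E\bar T_{st}\le-c\theta$.

Select a pair if $\bar T_{st}<-\|T\|_\infty\sqrt{8\log p/n}$. By Hoeffding's inequality, with probability at least $1-p^{-2}$, no non-edge is selected. On the same event, all the edges just described are selected once $n\ge C\theta^{-2}\log p$.

Also select the pairs found by the diagonal test for strength $\theta_0$, after decreasing $\theta_0$ so that Lemma 6 applies. This finds all stronger edges from $O(\log p)$ samples. The total error probability is at most $2/p\le1/4$.

*Part (c).* Neither the diagonal test nor the test based on $T$ used (5) to exclude non-edges.

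*Lower bound in (b).* Take zero node functions, the zero pilot, and a single edge of weight $-\theta$ at one of $m=\lfloor p/2\rfloor\ge4$ disjoint pairs. The left side of (5) is at most $2\theta^2$, and the overlap tends to $e^{-2}$. These instances are thus admissible for small $\theta$. Since $Y_sY_t$ has finite second moment under $Q_{0,0}$,

$$\mathrm{KL}(Q_{0,-\theta}\|Q_{0,0})\le\frac{Z(0,-2\theta)Z(0,0)}{Z(0,-\theta)^2}-1\le C\theta^2.$$

By Fano's inequality, the error probability is at least $\frac12-Cn\theta^2/\log m$. ∎

### C.3 Proof of Lemma 6

Let $\lambda_1,\lambda_2$ be the exponentials of the two fields, and write $W=W_{st}$. Then

$$q_j=\mathbb E\big[(\lambda_1\lambda_2)^je^{Wj^2}/Z(H_{st},W)\big].$$

Apply (6) with $v=g^j/(j!)^2$. With probability at least $1-1/p$, for all pairs and all $j\in\{1,k,k+1\}$,

$$|\widehat q_j-q_j|\le\tfrac1{10}\max(q_j,g^j).$$

*Non-edges.* If $q_1<g$, the first requirement of the test fails. Suppose $q_1\ge g$. Since $W=0$, the Cauchy–Schwarz inequality shows that $q_{j+1}/q_j$ is nondecreasing. As $q_0\le1$, all these ratios are at least $g$. So $q_{k+1}\ge gq_k\ge g^{k+1}$, and

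$$\widehat q_{k+1}\ge0.9\,q_{k+1}>0.55\,q_{k+1}\ge\tfrac g2\max(\widehat q_k,g^k).$$

*Edges.* Split the expectation defining $q_{k+1}$ according to whether $\lambda_1\lambda_2e^{W(2k+1)}\le g/8$. The part where this holds is at most $gq_k/8$.

On the other part, $\lambda:=\max(\lambda_1,\lambda_2)\ge\sqrt{g/8}\;\theta^{-1-\varepsilon}$. Hence $\lambda/(k\log\lambda)\to\infty$ uniformly as $\theta\to0$. By (8), the integrand there is at most

$$\lambda^{2k+2}e^{-\lambda}\le e^{-\lambda/2}\le g^{k+1}/8.$$

With $\bar q=\max(q_k,g^k)$, we obtain $q_{k+1}\le g\bar q/4$, and so $\widehat q_{k+1}\le0.35\,g\bar q$. Also $\max(\widehat q_k,g^k)\ge0.9\,\bar q$ and $\widehat q_1\ge0.9\gamma$. The edge is selected. ∎

### C.4 Proof of Lemma 7

Put

$$b=(1-3\varepsilon)\ell,\qquad N=b^2/\theta,\qquad\delta=\varepsilon/4,\qquad\kappa=\varepsilon\delta^2/10.$$

We will use repeatedly that $1/\theta=o(N)$. Rescale the counts as $x=\theta y/b$, and let $r=\sqrt{x_1x_2}$. Then $by=Nx$ and $\theta y_1y_2=Nr^2$. We construct two mixtures that are exactly proportional on

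$$\mathcal U=\{y:\ r\le1-\varepsilon,\ \max(x_1,x_2)\le2/\varepsilon\}$$

and have negligible mass elsewhere.

*Step 1: Gaussian pieces.* Let $\xi\sim N(0,1/(2N))$. For $a>0$, let $\omega_{0,a}$ and $\omega_{1,a}$ be the sub-probability distributions of

$$b\Big(1-a(1-\xi),\ 1-\frac{1+\xi}a\Big)\ \text{ on }\{|\xi|\le\delta\},\qquad b\Big(1-a(1-\xi),\ 1-\frac{1-\xi}a\Big)\ \text{ on }\{|\xi|\le1\},$$

respectively. All coordinates are at most $b$. Hence the functions

$$F_{0,a}=e^{-b|y|}\int e^{h\cdot y}d\omega_{0,a},\qquad F_{1,a}=e^{-b|y|-\theta y_1y_2}\int e^{h\cdot y}d\omega_{1,a}$$

are at most $1$. Write $m=ax_1+x_2/a$ and $d=|ax_1-x_2/a|$, so that $m^2=d^2+4r^2$. Completing the square gives

$$F_{0,a}=e^{-Nm}\,\mathbb E[e^{N\xi d};|\xi|\le\delta]=e^{-Nm+Nd^2/4}\,\Pr\{|\xi+d/2|\le\delta\},$$

$$F_{1,a}=e^{-Nm-Nr^2}\,\mathbb E[e^{N\xi m};|\xi|\le1]=e^{-Nm+Nd^2/4}\,\Pr\{|\xi+m/2|\le1\}.$$

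For large $N$, it follows that

$$\tfrac12e^{-Nm}\le F_{0,a}\le\exp\{-Nm+N\min(d^2/4,\ \delta d)\},\tag{9}$$

$$F_{1,a}\le\exp\big\{-2Nr-N\big[(1-r)^2-(1-m/2)_+^2\big]\big\}\le e^{-2Nr}.\tag{10}$$

The lower bound in (9) uses the symmetry of $\xi$. For (10), drop the probability factor when $m\le2$, and use $e^{N\xi m}\le e^{N(m-2)}e^{2N\xi}$ when $m>2$. The last inequality uses $m\ge2r$.

*Step 2: A uniform bound on the mismatch.* We claim that for all $a>0$ and all $x$ with $r\le1-\varepsilon$,

$$|F_{0,a}-F_{1,a}|\le2e^{-2Nr-\kappa N}.\tag{11}$$

Since $(m-2r)(m+2r)=d^2$ and $m\le2r+d$, we have

$$m-2r\ge\frac{d^2}{4-4\varepsilon+d}.\tag{12}$$

Suppose first that $d\le\delta$. By (12), the common factor $e^{-Nm+Nd^2/4}$ is at most $e^{-2Nr}$. Also $m/2\le1-\delta/2$. So both probabilities in Step 1 are at least $\Pr\{|\xi|\le\delta/2\}\ge1-2e^{-N\delta^2/4}$. This gives (11).

Now suppose that $d>\delta$. We show that each of the two terms is at most $e^{-2Nr-\kappa N}$.

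- By (12), $m/2-r\ge\delta^2/10$. So the bracket in (10) is at least $(1-r)\delta^2/10\ge\kappa$. This bounds $F_{1,a}$.
- If $d\le2\varepsilon$, then (12) gives $m-2r-d^2/4\ge\varepsilon d^2/8\ge\kappa$. If $d>2\varepsilon$, it gives $m-2r-\delta d\ge\varepsilon d/4\ge\kappa$. In either case (9) bounds $F_{0,a}$.

This proves (11).

*Step 3: Superposition.* For each $x$, we have $\inf_{a>0}(ax_1+x_2/a)=2r$. By compactness, there is a finite set $\mathcal A\ni1$, depending only on $\varepsilon$, such that

$$\min_{a\in\mathcal A}(ax_1+x_2/a)\le2r+\kappa/2\qquad\text{on }[0,2/\varepsilon]^2.$$

Set $c_1=1$ and $c_a=e^{-1/\theta}$ for $a\ne1$. For small $\theta$, these weights sum to at most $2$. Let $F_i=\sum_{a\in\mathcal A}c_aF_{i,a}$. On $\mathcal U$, (9) gives $F_0\ge\frac12e^{-1/\theta-2Nr-\kappa N/2}$. Together with (11), this yields

$$|F_1/F_0-1|\le8e^{1/\theta-\kappa N/2}\le e^{-\kappa N/3}\qquad\text{on }\mathcal U.\tag{13}$$

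*Step 4: Exact correction.* This step uses the fact that the responses are integers. It was suggested by Stieltjes' example of the moment indeterminacy of the lognormal distribution; see [21].

Let $K=\lfloor2b/(\varepsilon\theta)\rfloor$, $\mathcal K=\{0,\dots,K\}^2\supseteq\mathcal U$, and $\beta=\varepsilon^2\theta/2$. Define the matrix

$$\Gamma_{yj}=e^{-\beta\|y-j\|^2/2},\qquad y,j\in\mathcal K.$$

We bound its least eigenvalue by the usual Fourier argument [22]. Let $\varphi$ be the $N(0,\beta I_2)$ density. Restricting the integral below to $[-\pi,\pi]^2$ and using Parseval's identity,

$$z^\top\Gamma z=\int_{\mathbb R^2}\Big|\sum_jz_je^{\mathrm ij\cdot t}\Big|^2\varphi(t)\,dt\ \ge\ \frac{2\pi}\beta e^{-\pi^2/\beta}\|z\|^2\ \ge\ e^{-\pi^2/\beta}\|z\|^2.$$

Let $\psi=F_1/F_0$ on $\mathcal U$ and $\psi=1$ on $\mathcal K\setminus\mathcal U$. Let $z$ solve

$$(\Gamma z)_y=(\psi(y)-1)\,(\Gamma\mathbf 1)_y\qquad(y\in\mathcal K).$$

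By (13), $\|z\|\le e^{\pi^2/\beta}(K+1)^3e^{-\kappa N/3}$. This tends to zero, because $1/\beta=o(N)$.

Let $\nu_1$ be the probability measure on the points $\beta j$, $j\in\mathcal K$, with masses proportional to $e^{-\beta\|j\|^2/2}$. Obtain $\nu_0$ by multiplying these masses by $1+z_j$. For small $\theta$, both are positive measures of mass at most $2$, supported on $[0,\varepsilon\ell]^2$. Their Laplace transforms $\Lambda_i(y)=\int e^{h\cdot y}d\nu_i$ satisfy

$$\frac{\Lambda_0(y)}{\Lambda_1(y)}=\frac{(\Gamma(\mathbf 1+z))_y}{(\Gamma\mathbf 1)_y}=\psi(y)\qquad(y\in\mathcal K).$$

Apply Lemma 2 to the convolutions $\omega_i=\big(\sum_ac_a\omega_{i,a}\big)*\nu_i$, with weights $w_0=0$ and $w_1=-\theta$. We obtain mixtures (7) whose probability mass functions are proportional to

$$f_i(y)=e^{b|y|}\,F_i\,\Lambda_i(y)/y!\,.$$

By construction, $f_0=f_1$ on $\mathcal U$.

*Step 5: The mass outside $\mathcal U$.* Since $b+\varepsilon\ell=(1-2\varepsilon)\ell$,

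$$f_i(y)\le2\,\big(F_i\,e^{-\varepsilon\ell|y|}\big)\,\frac{e^{(1-\varepsilon)\ell|y|}}{y!}.$$

The last factor sums over $y$ to $\exp(2\theta^{-1+\varepsilon})\le e^{1/\theta}$. A point outside $\mathcal U$ is of one of two kinds.

- If $\max(x_1,x_2)>2/\varepsilon$, then $\varepsilon\ell|y|\ge2N$, while $F_i\le2$.
- If $r>1-\varepsilon$, then (9), (10) and $d\le m$ give $F_i\le2e^{-2N(1-\delta)r}\le2e^{-2(1-2\varepsilon)N}$.

Therefore $\sum_{y\notin\mathcal U}f_i(y)\le4e^{1/\theta-2(1-2\varepsilon)N}$. Each total mass is at least $f_0(0)=f_1(0)\ge\Pr\{|\xi|\le1\}\ge1/2$. Since $P_0$ and $P_1$ agree conditionally on $\mathcal U$,

$$\mathrm{TV}(P_0,P_1)\le\max_iP_i(\mathcal U^c)\le8e^{1/\theta-2(1-2\varepsilon)N}.$$

As $2(1-2\varepsilon)(1-3\varepsilon)^2\ge2-16\varepsilon$, this gives the claimed bound for small $\theta$.

*Step 6: The size of the fields.* Recall that $\pi_i\propto Z(h,w_i)\,\omega_i$. On the support of $\omega_i$, we have $\|h\|=O(\ell)$ and $e^{h_j}\le\theta^{-1+2\varepsilon}$. By (8), the pieces with $a\ne1$ contribute unnormalized mass at most $2|\mathcal A|\exp(-1/\theta+2\theta^{-1+2\varepsilon})$. This tends to zero even after multiplication by $\sup\|h\|^2/\theta$.

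In the piece $a=1$, the field is $(b\xi,\mp b\xi)+\beta j$. Here $b\xi\sim N(0,\theta/2)$ is restricted to an event whose probability tends to one. The coordinates of $\sqrt\beta\,j$ are discretized half-normal variables. Thus $\zeta=h/\sqrt\theta$ converges in distribution to

$$2^{-1/2}\big(\xi_0+\varepsilon|\xi_1|,\ \mp\xi_0+\varepsilon|\xi_2|\big),$$

where $\xi_0,\xi_1,\xi_2$ are independent standard normals. Moreover, the integral of $e^{\|\zeta\|^2/10}$ stays bounded.

It remains to account for the factor $Z$. Separating the cases $h_j\le1$ and $h_j>1$ gives

$$e^{h_j}\le e+\theta^{2\varepsilon}\zeta_j^2.\tag{14}$$

So $Z(h,w_i)\le\exp(2e+\theta^{2\varepsilon}\|\zeta\|^2)$. Also $Z(h,w_i)\to e^2$, locally uniformly in $\zeta$. By uniform integrability, $\zeta$ has the same limit under $\pi_i$, with convergence of second moments. Hence $\int\zeta_j^2\,d\pi_i\to(1+\varepsilon^2)/2$.

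In particular, $h\to0$ in probability, so $P_1(\mathcal O)\to Q_{0,0}(\mathcal O)=e^{-2}$. Finally, (14) gives

$$\theta\int e^{2h_j}d\pi_i\le\theta^{2\varepsilon}\int e^{h_j}d\pi_i=O(\theta^{2\varepsilon}).\qquad∎$$

### C.5 Proof of Lemma 8

We first find a polynomial $U$ with $U(1)=1$ and

$$\max(1,z)^2\,U(z)^2\,e^{-\lambda(z-1)}\le1+\varepsilon\qquad\text{for all }z\ge0,\ \lambda\in[e^{-M},e^M].\tag{15}$$

Let $\alpha=e^{-M}/4$. The functions $z^ke^{-\alpha z}$ span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes to all orders at $\alpha$, so the measure is zero.

Take a continuous $\chi$ with values in $[0,1]$, supported near $1$, with $\chi(1)=1$. For any $\eta>0$, there is a polynomial $U_0$ with $|U_0(z)-\chi(z)|\le\eta e^{\alpha z}$. The function $\max(1,z)\,e^{\alpha z-\lambda(z-1)/2}$ is bounded uniformly in $\lambda$. So $U=U_0/U_0(1)$ satisfies (15) when the support of $\chi$ and the number $\eta$ are small enough.

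Now define

$$\Pi(z)=(z_1z_2-1)^2\,U(z_1)^2U(z_2)^2=\sum_y\Pi_y\,z_1^{y_1}z_2^{y_2},\qquad T(y;\hat h)=\Pi_y\,y!\,e^{-\hat h\cdot y}Z(\hat h,0).$$

Only finitely many $\Pi_y$ are nonzero, so $T$ is bounded. Its mean is

$$\Psi(\Delta,w)=\frac{Z(\hat h,0)}{Z(\hat h+\Delta,w)}\sum_y\Pi_y\,e^{\Delta\cdot y+wy_1y_2}.$$

At $w=0$, with $z_j=e^{\Delta_j}$, this equals

$$(z_1z_2-1)^2\prod_{j=1,2}U(z_j)^2\exp\{-e^{\hat h_j}(z_j-1)\}.$$

Since $|z_1z_2-1|\le|\Delta_1+\Delta_2|\max(1,z_1)\max(1,z_2)$, (15) gives

$$0\le\Psi(\Delta,0)\le(1+\varepsilon)^2(\Delta_1+\Delta_2)^2.$$

It remains to show, for some $\theta_0\le1$ and all $w\in[-\theta_0,0]$, that

$$\Psi(\Delta,w)\le\Psi(\Delta,0)+\varepsilon\|\Delta\|^2-(2-\varepsilon)|w|.\tag{16}$$

By dominated convergence, $\Psi$ and $\partial_w\Psi$ are jointly continuous in $(\hat h,\Delta,w)$ for $w\le0$. Since $\Pi(1,1)=0$,

$$\partial_w\Psi(0,0)=\sum_y\Pi_y\,y_1y_2=\partial_{\Delta_1}\partial_{\Delta_2}\Pi(e^{\Delta_1},e^{\Delta_2})\Big|_{\Delta=0}=2$$

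for every $\hat h$. By compactness, there is $r_0>0$ such that $\partial_w\Psi\ge2-\varepsilon$ whenever $\|\Delta\|\le r_0$ and $-r_0\le w\le0$. This proves (16) for $\|\Delta\|\le r_0$, provided $\theta_0\le r_0$.

If $\varepsilon\|\Delta\|^2\ge\|T\|_\infty+2$, then (16) follows from $\Psi\le\|T\|_\infty$. The remaining $\Delta$ lie in a compact set on which $\varepsilon\|\Delta\|^2\ge\varepsilon r_0^2$. There, (16) follows from uniform continuity once $\theta_0$ is small. ∎
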